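# Stochastic Zeroth-Order Optimization under Strong Convexity and Lipschitz Hessian: The Sharp Minimax Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a strongly convex function from noisy evaluations is a basic problem in sequential learning. For $M$-strongly convex functions on $\mathbb R^d$ whose Hessian is $\rho$-Lipschitz in Frobenius norm, the minimax simple regret after $T$ queries is known to have order $d\rho^{2/3}T^{-2/3}/M$. We determine its leading constant. In units of $\rho^{2/3}T^{-2/3}/M$, the regret lies asymptotically between $c_*(d-4)$ and $c_*d$, where $c_*=3/2^{7/3}$. Both bounds have finite-sample forms that take effect once $T\gg d^2\log d$, and no upper bound on the Hessian is needed. The lower bound combines an information inequality on the sphere with a radial Euler spline. We also find the sharp high-dimensional constant for every Schatten norm with finite exponent and, in Frobenius norm, for every odd order of smoothness.

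## 1 Introduction

In stochastic *zeroth-order* optimization, also called *derivative-free* or *bandit* optimization, a learner must minimize an unknown function while seeing only noisy values at points of its choice. After $T$ queries it names a point, and the expected excess value of that point is its simple regret. Section 2 gives the formal model.

For strongly convex objectives with Hölder smoothness of order $\beta>2$, the literature follows two lines, according to the norm placed on the highest derivative.

1. **Operator norm.** Polyak and Tsybakov (1990) found the optimal power of $T$. Work of Bach and Perchet (2016) and Akhavan et al. (2020, 2024) led to the upper bound $O((d^2/T)^{(\beta-1)/\beta})$. Zhang et al. (2026) and Loginov et al. (2026) proved matching lower bounds.
2. **Frobenius norm.** For $\beta=3$, Yu, Wang, Huang, Lei and Lee (2024) proved that the minimax regret is $\Theta(d\rho^{2/3}T^{-2/3}/M)$ as $T\to\infty$, even if the Hessian is unbounded. Loginov et al. (2026) extended this to all $T\gtrsim d^2$ and found the optimal power of $d$ for every $\beta>2$.

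These results settle the rates but leave a constant factor open. For example, the upper bound of Yu et al. carries the constant $6\cdot10^{2/3}\approx28$, while their lower bound carries an unspecified multiple of $(128\pi^{4/3})^{-1}\approx0.002$. We remove this factor. For fixed class parameters, as $d\to\infty$ and $T/(d^2\log d)\to\infty$, the minimax simple regret under standard Gaussian noise is
$$
(1+o(1))\,c_*\,\frac{d\rho^{2/3}}{MT^{2/3}},\qquad c_*=\frac{3}{2^{7/3}}=0.595\ldots
$$

**Summary of technical contributions.** First, we use a uniform prior on a sphere, for which an integration by parts bounds the risk of every adaptive algorithm with no constant-factor loss. Second, we identify asymptotically least favorable objectives. Their radial profile is the cubic Euler spline. Third, we show that optimization costs asymptotically no more than estimating one gradient. Our algorithm spends almost all its queries on that gradient and solves the Newton system with the remainder. Finally, for higher odd orders we reduce both bounds to the same one-dimensional extremal problem.

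| | Lower bound | Upper bound | Budget |
|---|---|---|---|
| Yu et al. (2024) | $\Omega(d)$ | $O(d)$ | $T\to\infty$ |
| Loginov et al. (2026) | $\Omega(d)$ | $O(d)$ | $T\gtrsim d^2$ |
| **This paper** | $(1-o(1))\,c_*(d-4)$ | $(1+o(1))\,c_*d$ | $T\gg d^2\log d$ |

*Table 1: Minimax simple regret in units of $\rho^{2/3}T^{-2/3}/M$, for fixed class parameters.*

**Additional related works on lower bounds.** Exact minimax constants in nonparametric estimation go back to Pinsker (1980). Their link with extremal problems for derivatives was developed by Donoho (1994). Our information inequality is of van Trees type (Gill and Levit, 1995; see Jupp, 2010, for manifolds). Zhang et al. (2026) used linear perturbations with a common radial cutoff, together with Assouad's lemma. We keep that form of perturbation and optimize its profile, which leads to the extremal function of Kolmogorov (1939). Hessian-dependent refinements of the rate, up to universal constants, appear in arXiv:2612.07429.

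**Related works on gradient estimators and algorithms.** Lam et al. (2020) proved that central differences are minimax up to a factor polynomial in $d$. Combining several radii to cancel bias goes back to Fabian (1967). Random orthonormal directions are studied by Kozak et al. (2023), and Akhavan et al. (2024) bound the variance of spherical estimators by Poincaré's inequality. Loginov et al. (2026) combine these tools with a pilot polynomial fit to handle unbounded Hessians, as we do. The division into a bootstrapping stage and a Newton-type final stage is due to Yu et al., as is the control of bias through the Laplacian. Our inner solver uses the proxy step of Woodworth et al. (2023), with a step-size schedule in the style of Stich (2019).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or tensor, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The unit sphere is $S^{d-1}$, the closed centered ball of radius $R$ is $\mathcal B_R$, and $\Delta f=\operatorname{Tr}\nabla^2f$. The vector $Z$ is standard Gaussian in $\mathbb R^d$, and $\chi_j$ is the norm of a standard Gaussian vector in $\mathbb R^j$. Throughout, $d\ge2$.

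## 2 Problem Formulation

At each time $t\le T$, a possibly randomized algorithm chooses $x_t\in\mathbb R^d$ using the past and observes $y_t=f(x_t)+w_t$. Given the past and the algorithm's random draws so far, $w_t$ has mean zero and variance at most one. The algorithm then outputs a point $\hat x$.

Let $\mathcal F(\rho,M,R)$ be the class of twice differentiable functions with the following properties.

- **(A1)** (Lipschitz Hessian.) $\|\nabla^2f(x)-\nabla^2f(x')\|_{\rm F}\le\rho\|x-x'\|$ for all $x,x'$.
- **(A2)** (Strong convexity.) $\nabla^2f(x)\succeq MI$ for all $x$.
- **(A3)** (Bounded minimizer.) The minimizer $x^*$ lies in $\mathcal B_R$.

With $f^*=f(x^*)$, the minimax simple regret is
$$
\mathfrak R(T)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F(\rho,M,R)}\mathbb E[f(\hat x)-f^*].
$$
This is the model of Yu et al. without their sub-Gaussian tail assumption. Our upper bounds hold for every noise process as above. Our lower bounds, like theirs, are for independent standard Gaussian noise.

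## 3 Main Results

Put $\epsilon=d\rho^{2/3}T^{-2/3}/M$ and $\mathcal L=\log(2T+MR^2/\epsilon)$.

**Theorem 3.1.** *There is a universal constant $C$ such that, for every $\eta\in(0,1]$, we have $\mathfrak R(T)\le(1+\eta)c_*\epsilon$ whenever*
$$
T\ \ge\ \frac C\eta\Big(d^2+\frac{d^2\rho^{2/3}+d\rho R}{M}\Big)\mathcal L+\frac{C}{\eta^{18}}\,\frac{\rho^4d^{3/2}}{M^6}.\tag{1}
$$

**Theorem 3.2.** *Under standard Gaussian noise, for every $T\ge7\rho d^{3/2}/(MR)^3$,*
$$
\mathfrak R(T)\ \ge\ c_*\,\frac{(d-1)^{4/3}}{(d+8)^{1/3}}\cdot\frac{\rho^{2/3}}{MT^{2/3}}\cdot\Big(1+\frac{9\rho^{2/3}}{MT^{1/6}}\Big)^{-2}.
$$

For $d\ge4$, the AM–GM inequality gives $(d-4)^3(d+8)\le(d-1)^4$. Hence, under Gaussian noise and in every fixed dimension,
$$
c_*(d-4)\ \le\ \liminf_{T\to\infty}\frac{MT^{2/3}}{\rho^{2/3}}\mathfrak R(T)\ \le\ \limsup_{T\to\infty}\frac{MT^{2/3}}{\rho^{2/3}}\mathfrak R(T)\ \le\ c_*d .
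$$
For fixed $\rho,M,R,\eta$, the hypotheses of both theorems hold eventually along any sequence with $T/(d^2\log d)\to\infty$. This gives the last row of Table 1.

The same constant governs other norms on the Hessian.

**Theorem 3.3.** *Replace the Frobenius norm in (A1) by a unitarily invariant norm, scaled so that rank-one orthogonal projections have norm one. Let $\iota$ be the norm of $I$. Under standard Gaussian noise, all limit points of $MT^{2/3}\rho^{-2/3}\mathfrak R(T)$ as $T\to\infty$ lie between*
$$
c_*\Big(\frac{(d-1)^2}{\min\{3\iota,\ \iota+6\}}\Big)^{2/3}\qquad\text{and}\qquad c_*\Big(\frac{d^2}{\iota}\Big)^{2/3}.
$$

For the Schatten $p$-norm with fixed $p\in[1,\infty)$, both ends equal $(1+o(1))c_*d^{4/3-2/(3p)}$ as $d\to\infty$. For the operator norm their ratio tends to $3^{2/3}$.

For higher smoothness, let $\mathcal W_k$ be the space of functions on $[0,\infty)$ with Lipschitz $(k-1)$-th derivative, and define
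$$
\kappa_k=\sup\big\{q(0):\ q\in\mathcal W_k,\ \ \|q^{(k)}\|_\infty\le1,\ \ \sqrt u\,|q(u)|\le1\text{ for all }u>0\big\}.\tag{2}
$$
Interpolation at any $k$ positive nodes shows that $\kappa_k$ is finite.

**Theorem 3.4.** *Let $\beta=2k+1$ with $k\ge1$ an integer, and replace (A1) by $\|D^{2k}f(x)-D^{2k}f(x')\|_{\rm F}\le\rho\|x-x'\|$. Under standard Gaussian noise, the lower and upper limits as $T\to\infty$ of*
$$
M\rho^{-2/\beta}\,(T/d^{3/2})^{2k/\beta}\,\mathfrak R(T)
$$
*both converge, as $d\to\infty$, to*
$$
c_\beta=\frac{\kappa_k^2}{2\beta}\Big(\frac{k^{2k}}{(2k-1)!!}\Big)^{1/\beta}.
$$
*In particular, $c_3=c_*$ and $c_5=\frac58(16/3)^{1/5}$.*

Theorems 3.3 and 3.4 are proved in Appendix B.

## 4 Proof of Theorem 3.1

The algorithm has two stages (Algorithm 4). The first finds a point $x_{\rm B}$ near $x^*$. The final stage estimates $\nabla f(x_{\rm B})$ with nearly all of the budget and minimizes the resulting quadratic model near $x_{\rm B}$. It never estimates the whole Hessian accurately, which is what keeps the threshold (1) nearly quadratic in $d$.

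### 4.1 Key Techniques and the Final Stage

We use three subroutines.

> **Algorithm 1: GradientEst$(x,s)$.**
> Draw a uniformly random orthonormal basis $u_1,\dots,u_d$ and an independent radius $r=s\chi_{d+2}$.
> Observe $y_i^\pm$ at $x\pm ru_i$ for each $i$.
> Return $g=\sum_i\frac{y_i^+-y_i^-}{2r}\,u_i$.

> **Algorithm 2: ProxyEst$(m)$.**
> Let $\ell=\rho^{-1/3}$. Query each of the points $0$, $\ell e_i$ and $\ell e_i+\ell e_j$ ($i\le j$) $m$ times, and let $\tilde y(\cdot)$ be the sample medians.
> Let $\hat H_{ij}=\ell^{-2}\big[\tilde y(\ell e_i+\ell e_j)-\tilde y(\ell e_i)-\tilde y(\ell e_j)+\tilde y(0)\big]$.
> Return $P(x)=\frac12x^\top\hat Hx$.

> **Algorithm 3: ProxSolve$(\mathcal O,\mathcal X,P,L,n)$.**
> Let $K=1+16L/M$, $p_t=K+\max\{t-n,0\}$ and $\lambda_t=Mp_t/8$. Pick $x_0\in\mathcal X$.
> For $t=0,\dots,2n-1$, obtain $g_t$ from the oracle $\mathcal O$ at $x_t$, and choose
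> $$x_{t+1}\in\arg\min_{x\in\mathcal X}\ P(x)+\langle g_t-\nabla P(x_t),x\rangle+\tfrac{\lambda_t}2\|x-x_t\|^2.$$
> Return $\bar x=\sum_{t=n}^{2n-1}p_tx_{t+1}\big/\sum_{t=n}^{2n-1}p_t$.

Call $\mathcal O$ a *$(b,V)$-oracle* for a function $F$ if, conditionally on the past, its answer $g$ at $x$ satisfies $\|\mathbb Eg-\nabla F(x)\|\le b$ and $\mathbb E\|g-\nabla F(x)\|^2\le V$.

**Theorem 4.1.** *Under (A1), the conditional mean of GradientEst$(x,s)$ is $\mathbb E\nabla f(x+sZ)$, and it is a $(b,V)$-oracle for $f$ with*
$$
b=\tfrac12\rho\sqrt d\,s^2,\qquad V=\frac1{2s^2}+3\rho^2d^2s^4.
$$

**Lemma 4.2.** *ProxyEst$(m)$ uses at most $2d^2m$ queries. If $m\ge2$ and $W$ is the largest absolute error of its medians, then*
$$
\sup_{\mathcal B_R}\|\nabla^2(f-P)\|\le\rho R+d\rho^{2/3}(1+4W),\qquad\mathbb E\big[W\mathbf 1\{W>8\}\big]\le32d^24^{-m}.
$$

**Proposition 4.3.** *Let $\mathcal X\subseteq\mathcal B_R$ be closed, convex and nonempty. Let $F,P\in C^2$, with $F$ being $M$-strongly convex, and put $\Lambda=\sup_{\mathcal X}\|\nabla^2(F-P)\|$. If $\mathcal O$ is a $(b,V)$-oracle for $F$ on $\mathcal X$ and $n\ge K$, then*
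$$
\mathbb E\big[F(\bar x)-\min_{\mathcal X}F\big]\le
\begin{cases}
MR^2e^{-n/K}+\dfrac{2b^2}M+\dfrac{24V}{Mn}&\text{if }\Lambda\le L,\\[2mm]
4R^2(\Lambda+Mn)+\dfrac V{2M}&\text{always.}
\end{cases}
$$

**Lemma 4.4.** *Suppose $z_1,z_2,z_3$ are produced in turn, each with conditional expected regret at most $\varepsilon_1$ given the earlier history. Let $x_{\rm B}$ belong to a closest pair among them. Then for every $\tau>0$,*
$$
\mathbb E\big[(f(x_{\rm B})-f^*)\mathbf 1\{\|x_{\rm B}-x^*\|>\tau\}\big]\le\frac{108\,\varepsilon_1^2}{M\tau^2}.
$$

Theorem 4.1 is proved in Section 4.2, and the other three statements in Appendix A.

Let $\gamma=\eta/C_0$, where the universal constant $C_0\ge100$ is fixed at the end of the proof. Set
$$
\delta=\sqrt{M\epsilon},\quad s=\Big(\frac2{\rho^2T}\Big)^{1/6},\quad\theta=\gamma^{3/2},\quad\tau=\frac\delta{M\theta},\quad L=\rho R+33d\rho^{2/3},
$$
$$
m=\Big\lfloor\frac{\gamma T}{2d^2}\Big\rfloor,\qquad n=\Big\lceil\frac{\gamma T}d\Big\rceil,\qquad n_{\rm g}=\Big\lfloor\frac{(1-41\gamma)T}{2d}\Big\rfloor.
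$$

> **Algorithm 4: An algorithm attaining the sharp constant.**
>
> *First stage.*
> 1. Let $P=$ ProxyEst$(m)$.
> 2. Run ProxSolve$(\text{GradientEst}(\cdot,s),\mathcal B_R,P,L,n)$ three times. Let $x_{\rm B}$ belong to a closest pair of the outputs.
>
> *Final stage.*
>
> 3. Let $\hat g$ be the average of $n_{\rm g}$ calls to GradientEst$(x_{\rm B},s)$.
> 4. Let $\mathcal X=\{x\in\mathcal B_R:\|x-x_{\rm B}\|\le\tau\}$. Define an oracle $\mathcal O'$ that, at $x$, computes $g_\pm=$ GradientEst$(x_{\rm B}\pm(x-x_{\rm B})/\theta,\ s)$ and returns $\hat g+\frac\theta2(g_+-g_-)$.
> 5. Return $\hat x=$ ProxSolve$(\mathcal O',\mathcal X,P,L,n)$.

The oracle $\mathcal O'$ estimates the gradient of the Newton model
$$
\tilde f(x)=\langle\hat g,x-x_{\rm B}\rangle+\tfrac12(x-x_{\rm B})^\top\nabla^2f(x_{\rm B})(x-x_{\rm B}).
$$
It magnifies the displacement by $1/\theta$ and then scales the answer back, so its noise is reduced by the factor $\theta$.

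*Proof of Theorem 3.1.* The constants in $O(\cdot)$ below are absolute and do not depend on $C_0$. If $C$ is large enough in terms of $C_0$, then (1) implies
$$
\gamma T\ge12d^2,\qquad m\ge4\mathcal L,\qquad n\ge3K\mathcal L\ge K,\qquad\rho\tau^2\le\theta^2\delta.\tag{3}
$$
The last inequality is equivalent to $T\ge\gamma^{-18}\rho^4d^{3/2}/M^6$. Since $nd\le2\gamma T$, the algorithm uses at most $\gamma T+20nd+2dn_{\rm g}\le T$ queries. By (3) and Theorem 4.1,
$$
b=2^{-2/3}\delta,\qquad V\le2^{-4/3}(1+\gamma)\frac{\delta^2T}d\le\frac{\delta^2T}d,\qquad MR^2e^{-n/K}\le\frac{\epsilon}{T^2}\le\gamma^2\epsilon.\tag{4}
$$

*A pathwise bound.* By (A1), $f-\tilde f$ is $\Gamma$-Lipschitz on $\mathcal X$, where $\Gamma=\|\hat g-\nabla f(x_{\rm B})\|+\rho\tau^2/2$. Let $\tilde x$ minimize $\tilde f$ over $\mathcal X$. For $y\in\mathcal X$ we have $\langle\nabla\tilde f(\tilde x),\tilde x-y\rangle\le0$, so strong convexity of $f$ gives
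$$
f(\tilde x)-f(y)\le\Gamma\|\tilde x-y\|-\tfrac M2\|\tilde x-y\|^2\le\frac{\Gamma^2}{2M}.\tag{5}
$$
Put $\zeta=\tilde f(\hat x)-\tilde f(\tilde x)$. Strong convexity of $\tilde f$ gives $\|\hat x-\tilde x\|\le\sqrt{2\zeta/M}$, and hence $f(\hat x)-f(\tilde x)\le\zeta+\Gamma\sqrt{2\zeta/M}$. In (5), take $y=x^*$ if $x^*\in\mathcal X$ and $y=x_{\rm B}$ otherwise. This yields
$$
f(\hat x)-f^*\le\Big(\frac\Gamma{\sqrt{2M}}+\sqrt\zeta\Big)^2+(f(x_{\rm B})-f^*)\mathbf 1\{\|x_{\rm B}-x^*\|>\tau\}.\tag{6}
$$

*The main term.* Given $x_{\rm B}$, the calls in step 3 have a common conditional mean, and their deviations from it are martingale differences. Also $n_{\rm g}\ge(1-43\gamma)T/(2d)$. Conditionally on the first stage, therefore,
$$
\mathbb E\|\hat g-\nabla f(x_{\rm B})\|^2\le b^2+\frac V{n_{\rm g}}\le\big(2^{-4/3}+2^{-1/3}+O(\gamma)\big)\delta^2=(2c_*+O(\gamma))\delta^2.
$$
As $\rho\tau^2\le\gamma\delta$, we get $\mathbb E\Gamma^2/(2M)\le(c_*+O(\gamma))\epsilon$.

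*The oracle $\mathcal O'$.* For $\|v\|\le\tau$, (A1) and (3) give
$$
\Big\|\tfrac\theta2\big(\nabla f(x_{\rm B}+v/\theta)-\nabla f(x_{\rm B}-v/\theta)\big)-\nabla^2f(x_{\rm B})v\Big\|\le\frac{\rho\tau^2}{2\theta}\le\frac{\theta\delta}2.
$$
By (4), $\mathcal O'$ is thus a $(2\theta\delta,\ 4\theta^2\delta^2T/d)$-oracle for $\tilde f$ on $\mathcal X$. Since $x_{\rm B}\in\mathcal B_R$, the Hessian bound of Lemma 4.2 also holds for $\tilde f-P$.

*The event $W\le8$.* Condition on step 1. On this event $\Lambda\le L$ in all four runs of ProxSolve. By Proposition 4.3 and (4), each first-stage run has conditional expected regret at most $27\epsilon/\gamma$. Since $M\tau^2=\epsilon/\gamma^3$, Lemma 4.4 bounds the expectation of the last term of (6) by $O(\gamma\epsilon)$. For the final run,
$$
\mathbb E\zeta\le\gamma^2\epsilon+8\theta^2\epsilon+96\theta^2\epsilon/\gamma=O(\gamma^2\epsilon).
$$
Minkowski's inequality in (6) now bounds the conditional regret by $(c_*+O(\gamma))\epsilon$.

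*The event $W>8$.* Here $\Lambda\le LW\le MnW$, and $n\le T$. The second bound of Proposition 4.3, applied to all four runs, shows that the conditional expectation of the right side of (6) is $O(TW(MR^2+\epsilon))$. By Lemma 4.2 and (3), this event contributes
$$
O\big(T^24^{-m}(MR^2+\epsilon)\big)=O(T^2e^{-3\mathcal L}\epsilon)=O(\gamma\epsilon).
$$

The total is at most $(c_*+O(\gamma))\epsilon$. Taking $C_0$ large finishes the proof. ∎

### 4.2 Proof of Theorem 4.1

Let $u$ be uniform on $S^{d-1}$. Given $r$, the mean of $g$ is $(d/r)\mathbb E[f(x+ru)u]$. The density of $\chi_{d+2}$ at $t$ is $t^2/d$ times that of $\chi_d$, and $\chi_du$ is distributed as $Z$. Gaussian integration by parts then gives
$$
\mathbb Eg=s^{-1}\mathbb E[f(x+sZ)Z]=\mathbb E\nabla f(x+sZ).\tag{7}
$$
By the heat equation,
$$
\mathbb Ef(x+sZ)-f(x)=\frac12\int_0^{s^2}\mathbb E\,\Delta f(x+\sqrt tZ)\,dt.
$$
Under (A1), $\Delta f$ is $\rho\sqrt d$-Lipschitz. The right side is therefore $b$-Lipschitz in $x$, which proves the bias bound.

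The observation noise is conditionally centered. It contributes at most $d\,\mathbb E[1/(2r^2)]=1/(2s^2)$ to the mean squared error, because $\mathbb E\chi_{d+2}^{-2}=1/d$. The remaining error is $\sum_i\xi(u_i)u_i$, where
$$
\xi(u)=\frac{f(x+ru)-f(x-ru)}{2r}-\langle\nabla f(x),u\rangle .
$$
The function $\xi$ is odd, and $\|\nabla\xi\|\le\rho r^2/2$ on the sphere. Poincaré's inequality on $S^{d-1}$, whose constant is $1/(d-1)$, gives
$$
\mathbb E\sum_i\xi(u_i)^2\le\frac{d\rho^2\,\mathbb Er^4}{4(d-1)}=\frac{d(d+2)(d+4)}{4(d-1)}\rho^2s^4\le3\rho^2d^2s^4.\qquad∎
$$

## 5 Proof of Theorem 3.2

The hard instances are indexed by a direction $\omega\in S^{d-1}$. We first bound how well any algorithm can learn $\omega$, and then construct the instances.

### 5.1 An Information Inequality on the Sphere

Write $\nabla_\omega$ for the gradient on the sphere.

**Lemma 5.1.** *Suppose $\omega\mapsto f_\omega(x)$ is $C^1$ and $\|\nabla_\omega f_\omega(x)\|\le G$ for all $x$ and $\omega$. Draw $\omega$ uniformly and run any algorithm on $f_\omega$ with $T$ queries and standard Gaussian noise. Then for every $z>0$,*
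$$
\mathbb E\|\hat x-z\omega\|^2\ge z^2\,\frac{(d-1)^2}{(d-1)^2+TG^2}.
$$

*Proof.* By conditioning on the random seed, we may assume that the algorithm is deterministic. By projecting onto $\mathcal B_z$, we may assume that $\hat x$ is bounded. The observations $y\in\mathbb R^T$ have density
$$
p_\omega(y)=(2\pi)^{-T/2}\exp\Big(-\tfrac12\sum_t(y_t-f_\omega(x_t))^2\Big),
$$
where $x_t$ depends only on $y_1,\dots,y_{t-1}$. The score $S=\nabla_\omega\log p_\omega=\sum_tw_t\nabla_\omega f_\omega(x_t)$ is a sum of martingale differences, so $\mathbb E\|S\|^2\le TG^2$.

For fixed $v$, the function $\omega\mapsto\langle v,\omega\rangle$ has spherical gradient $v^\perp=v-\langle v,\omega\rangle\omega$ and spherical Laplacian $-(d-1)\langle v,\omega\rangle$. Green's identity gives
$$
\int\langle v^\perp,\nabla_\omega p_\omega(y)\rangle\,d\omega=(d-1)\int\langle v,\omega\rangle\,p_\omega(y)\,d\omega .
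$$
Take $v=\hat x(y)$ and integrate over $y$. With $\mu=\mathbb E\langle\hat x,\omega\rangle$, we obtain $(d-1)\mu=\mathbb E\langle\hat x^\perp,S\rangle$. By the Jensen and Cauchy–Schwarz inequalities,
$$
\mathbb E\|\hat x-z\omega\|^2=\mathbb E(z-\langle\hat x,\omega\rangle)^2+\mathbb E\|\hat x^\perp\|^2\ge(z-\mu)^2+\frac{(d-1)^2\mu^2}{TG^2}.
$$
Minimizing over $\mu$ proves the claim. ∎

The next lemma converts a family of profiles into a regret bound. We state it for all the classes of Section 3, with $\beta=2k+1$. Theorem 3.2 uses $k=1$.

**Lemma 5.2.** *Let $\varphi_\omega\in C^{2k}(\mathbb R^d)$, $\omega\in S^{d-1}$, satisfy:*

1. *$\nabla\varphi_\omega(0)=\omega$, and $\varphi_{O\omega}(Ox)=\varphi_\omega(x)$ for all orthogonal $O$;*
2. *$\|\nabla^2\varphi_\omega\|\le H$ everywhere;*
3. *$\omega\mapsto\varphi_\omega(x)$ is $C^1$, with $\|\nabla_\omega\varphi_\omega(x)\|\le B$ everywhere;*
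4. *$D^{2k}\varphi_\omega$ is $N$-Lipschitz in the norm that defines the class.*

*Define $a,r>0$ by*
$$
a^\beta=\frac\rho N\Big(\frac{2k(d-1)^2}{TB^2}\Big)^k,\qquad r^{2k}=\frac{aN}\rho .
$$
*If $a\le MR$, then*
$$
\mathfrak R(T)\ge\frac{a^2}{2\beta M}\Big(1+\frac{2Ha}{Mr}\Big)^{-2}.
$$

*Proof.* Let
$$
f_\omega(x)=\tfrac12(M+Ha/r)\|x\|^2-ar\,\varphi_\omega(x/r).
$$
The eigenvalues of its Hessian lie in $[M,M+2Ha/r]$, and $D^{2k}f_\omega$ is Lipschitz with constant $aN/r^{2k}=\rho$.

The unique minimizer is fixed by every orthogonal map that fixes $\omega$. It therefore equals $z\omega$, and by condition 1 the number $z$ does not depend on $\omega$. The function $t\mapsto f_\omega(t\omega)$ has slope $-a$ at zero, so
$$
\frac a{M+2Ha/r}\le z\le\frac aM\le R.
$$
Thus $f_\omega$ belongs to the class. Lemma 5.1 applies with $G=arB$, and our choices give $TG^2=2k(d-1)^2$. The average regret is at least $\frac M2\mathbb E\|\hat x-z\omega\|^2\ge Mz^2/(2\beta)$. ∎

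### 5.2 The Hard Instances

Let $r_0=\sqrt{2/3}$. Define the cubic Euler spline $h$ by
$$
h(t)=t-\tfrac12t^3\quad(|t|\le r_0),\qquad h(t+2r_0)=-h(t).
$$
Because $h'(\pm r_0)=0$ and the cubic is odd, $h$ is $C^2$. It satisfies $h^2\le8/27$ and $|h''|\le\sqrt6$, and $|h'''|=3$ away from the knots. Put $\phi(t)=h(t)/t$ and
$$
\varphi_\omega(x)=\langle\omega,x\rangle\,\phi(\|x\|).\tag{8}
$$

**Lemma 5.3.** *The family (8) satisfies the conditions of Lemma 5.2 with $k=1$, $H=3$ and $B^2=8/27$. For the Frobenius norm one may take $N=\sqrt{d+8}$. For the norms of Theorem 3.3 one may take $N=\min\{3\iota,\iota+6\}$.*

*Proof.* Near the origin, $\varphi_\omega$ is the polynomial $\langle\omega,x\rangle(1-\|x\|^2/2)$, so it is $C^2$ everywhere. Condition 1 is immediate, and condition 3 holds because $\|\nabla_\omega\varphi_\omega(x)\|\le|h(\|x\|)|$. Differentiating $\phi(t)=\int_0^1h'(ut)\,du$, and using $\phi'(0)=0$, gives
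$$
|\phi'|\le\sqrt6/2,\qquad|\phi''|\le1,\qquad|\phi'(t)/t|\le1.\tag{9}
$$

Choose coordinates in which $x=te_1$ with $t>0$, and let $i,j,l$ range over $\{2,\dots,d\}$. The second derivatives of $\varphi=\varphi_\omega$ at $x$ are
$$
\varphi_{11}=\omega_1h'',\qquad\varphi_{1j}=\omega_j\phi',\qquad\varphi_{ij}=\omega_1\phi'\delta_{ij}.
$$
Hence $\|\nabla^2\varphi\|\le\sqrt6\,|\omega_1|+\frac{\sqrt6}2\sqrt{1-\omega_1^2}<3$.

If $t$ is not a knot, the third derivatives are
$$
\varphi_{111}=\omega_1h''',\quad\varphi_{11j}=\omega_j\phi'',\quad\varphi_{1ij}=\omega_1\phi''\delta_{ij},\quad\varphi_{ijl}=\frac{\phi'}t(\omega_i\delta_{jl}+\omega_j\delta_{il}+\omega_l\delta_{ij}).\tag{10}
$$
By (9) and $|h'''|=3$, every entry $\varphi_{abc}$ equals $\omega_a\delta_{bc}+\omega_b\delta_{ac}+\omega_c\delta_{ab}$ times a number in $[-1,1]$.

Fix a unit vector $v$, and let $\bar v,\bar\omega$ be the entrywise absolute values of $v,\omega$. The matrix $X=D^3\varphi[v]$ is bounded entrywise in absolute value by
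$$
Y=\alpha I+\bar\omega\bar v^\top+\bar v\bar\omega^\top,\qquad\alpha=\langle\bar\omega,\bar v\rangle\in[0,1].
$$
It follows that
$$
\|X\|_{\rm F}^2\le\|Y\|_{\rm F}^2=(d+6)\alpha^2+2\le d+8,\qquad\|X\|\le\|Y\|\le3.
$$
By (10), on the orthogonal complement of $\{e_1,\omega,v\}$ the matrix $X$ acts as the scalar $\omega_1v_1\phi''+(\phi'/t)\sum_{j\ge2}\omega_jv_j$. This scalar has modulus at most one. So at most three singular values of $X$ exceed $1$, and none exceeds $3$. Each norm in Theorem 3.3 is therefore at most $\min\{3\iota,\iota+6\}$ at $X$.

A line segment contains finitely many points whose norm is zero or a knot. Integrating the bounds on $X$ along segments proves condition 4. ∎

*Proof of Theorem 3.2.* Apply Lemma 5.2 with $N=\sqrt{d+8}$. Then
$$
a^3=\frac{27\rho(d-1)^2}{4NT}\le\frac{7\rho d^{3/2}}T\le(MR)^3,\qquad\frac{a^2}{6M}=\frac{c_*}M\Big(\frac{\rho(d-1)^2}{NT}\Big)^{2/3}.\tag{11}
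$$
Moreover $a/r=\sqrt{a\rho/N}\le(27/4)^{1/6}\rho^{2/3}T^{-1/6}$, so $2Ha/r\le9\rho^{2/3}T^{-1/6}$. ∎

**Remark 5.4.** The two constants agree for a geometric reason. The spline first peaks at radius $r_0r$. To leading order in $d$, this is $s\sqrt d$, the typical sampling radius of Algorithm 4. Inside that radius, the hard instance is a cubic that asymptotically attains the bias bound of Theorem 4.1.

## 6 Conclusion and Future Work

We determined the leading constant of the minimax simple regret for strongly convex functions with Lipschitz Hessian. The result covers adaptive algorithms, unbounded Hessians and budgets slightly above $d^2$. The constant was also identified for Schatten norms with finite exponent and for all odd orders of Frobenius smoothness.

Our constants are exact in the limit of large dimension. In a fixed dimension, a window of width at most $4c_*$ remains, and we do not know the exact value within it. The sharp constants for the operator norm and for even or non-integer orders also remain open. We have not optimized the dependence on $\eta$ or the logarithm in (1).

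## A Remaining Details for Theorem 3.1

### A.1 Proof of Lemma 4.2

There are $\binom{d+2}2\le2d^2$ query points. Without noise, $\hat H_{ij}$ is the average of $\partial_{ij}f(ue_i+ve_j)$ over $(u,v)\in[0,\ell]^2$, which is within $\rho\ell$ of $\partial_{ij}f(0)$. Noise adds at most $4W/\ell^2$. Thus $\|\hat H-\nabla^2f(0)\|_{\rm F}\le d\rho^{2/3}(1+4W)$, and (A1) gives the first bound.

If a median errs by more than $u\ge2$, then at least $m/2$ of its noise terms exceed $u$ in modulus. Each does so with conditional probability at most $u^{-2}$. A union bound over subsets gives probability at most $2^mu^{-m}$. Hence $\mathbb P(W>u)\le2d^2(2/u)^m$, and
$$
\mathbb E[W\mathbf 1\{W>8\}]=8\,\mathbb P(W>8)+\int_8^\infty\mathbb P(W>u)\,du\le32d^24^{-m}.\qquad∎
$$

### A.2 Proof of Proposition 4.3

Let $x^\circ$ minimize $F$ over $\mathcal X$. Put
$$
F_t=F(x_t)-F(x^\circ),\quad D_t=\|x_t-x^\circ\|,\quad e_t=g_t-\nabla F(x_t),\quad\Psi_t=\tfrac{\lambda_t}2\|\cdot\|^2-(F-P).
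$$
The objective of step $t$ has gradient $\nabla F(x)+e_t+\nabla\Psi_t(x)-\nabla\Psi_t(x_t)$. First-order optimality of $x_{t+1}$ and strong convexity of $F$ give
$$
F_{t+1}+\tfrac M2D_{t+1}^2\le\langle\nabla\Psi_t(x_t)-\nabla\Psi_t(x_{t+1})-e_t,\ x_{t+1}-x^\circ\rangle.\tag{12}
$$
Since $\lambda_t\le Mn$, this implies $F_{t+1}\le4R^2(\Lambda+Mn)+\|e_t\|^2/(2M)$. The second bound follows by convexity of $F$.

Now assume $\Lambda\le L$, so that $\Lambda\le\lambda_t/2$. The Bregman divergence
$$
B_t(y,x)=\Psi_t(y)-\Psi_t(x)-\langle\nabla\Psi_t(x),y-x\rangle
$$
then lies between $\frac14\lambda_t\|y-x\|^2$ and $\frac34\lambda_t\|y-x\|^2$ on $\mathcal X$. Let $\Phi_t=B_t(x^\circ,x_t)$. By the three-point identity and $\lambda_{t+1}-\lambda_t\le M/8$, the $\Psi_t$ terms in (12) contribute
$$
\Phi_t-B_t(x^\circ,x_{t+1})-B_t(x_{t+1},x_t)\le\Phi_t-\Phi_{t+1}+\tfrac M{16}D_{t+1}^2-\tfrac{\lambda_t}4\|x_{t+1}-x_t\|^2.
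$$
Let $\xi_t$ be $e_t$ minus its conditional mean. Young's inequality gives
$$
-\langle e_t,x_{t+1}-x^\circ\rangle\le\frac{b^2}M+\frac M4D_{t+1}^2+\frac{\|\xi_t\|^2}{\lambda_t}+\frac{\lambda_t}4\|x_{t+1}-x_t\|^2-\langle\xi_t,x_t-x^\circ\rangle.
$$
The last term has mean zero, and $\frac{3M}{16}D_{t+1}^2\ge2\Phi_{t+1}/p_{t+1}$. Substituting in (12),
$$
\mathbb EF_{t+1}+\Big(1+\frac2{p_{t+1}}\Big)\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+\frac{b^2}M+\frac{8V}{Mp_t}.\tag{13}
$$

For $t\le n$ we have $p_t=K$. Using $\Phi_0\le\frac38MKR^2$ and $1+2/K\ge e^{1/K}$, iteration of (13) yields
$$
\mathbb E\Phi_n\le\tfrac38MKR^2e^{-n/K}+\frac{Kb^2}{2M}+\frac{4V}M.
$$
For $t\ge n$ we have $p_t(1+2/p_{t+1})\ge p_{t+1}$. Multiply (13) by $p_t$ and sum over $n\le t<2n$. With $\Sigma=\sum_{t=n}^{2n-1}p_t\ge n^2/2$, this gives
$$
\sum_{t=n}^{2n-1}p_t\,\mathbb EF_{t+1}\le K\,\mathbb E\Phi_n+\frac{\Sigma b^2}M+\frac{8nV}M.
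$$
Divide by $\Sigma$, and use $K\le n$ and convexity of $F$. ∎

### A.3 Proof of Lemma 4.4

This is a three-point version of the confidence boosting of Nemirovski and Yudin (1983). Suppose two of the points are within $\tau/3$ of $x^*$. A closest pair then has length at most $2\tau/3$ and contains one of those two points, so $\|x_{\rm B}-x^*\|\le\tau$.

Consequently, if $x_{\rm B}=z_i$ is farther than $\tau$ from $x^*$, some $z_j$ with $j\ne i$ is farther than $\tau/3$. By strong convexity, $f(z_j)-f^*\ge M\tau^2/18$. The random variable in the lemma is therefore at most
$$
\frac{18}{M\tau^2}\sum_{i\ne j}(f(z_i)-f^*)(f(z_j)-f^*).
$$
By successive conditioning, each of the six products has mean at most $\varepsilon_1^2$. ∎

## B Other Smoothness Conditions

Throughout this appendix, $\beta=2k+1$.

### B.1 The One-Dimensional Extremal Problem

Rescaling the argument and the value of $q$ in (2) shows that, for $A,\sigma>0$,
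$$
\sup\big\{q(0):\ \|q^{(k)}\|_\infty\le A,\ \ \sup_u\sqrt u\,|q(u)|\le\sigma\big\}=\kappa_kA^{1/\beta}\sigma^{2k/\beta}.\tag{14}
$$

**Lemma B.1.** *We have $\kappa_1=3/4^{1/3}$ and $\kappa_2=5/2$.*

*Proof.* For $k=1$, take $A=4$ and $\sigma=1$ in (14). Every feasible $q$ has $q(0)\le q(1/4)+1\le3$, and $q(u)=\max\{3-4u,0\}$ attains this value.

For $k=2$, take $A=32$ and $\sigma=1$. Let $u_1=\cos^2(2\pi/5)$ and $u_2=\cos^2(\pi/5)$. Define $q_*(u)=5-20u+16u^2$ on $[0,u_2]$ and $q_*(u)=-u^{-1/2}$ beyond $u_2$. On $[0,u_2]$, the function $\sqrt u\,q_*(u)$ is the fifth Chebyshev polynomial evaluated at $\sqrt u$. It is bounded by one in modulus, and it has critical values $1$ at $u_1$ and $-1$ at $u_2$. So $q_*$ is $C^1$, and it is feasible because $\frac34u_2^{-5/2}<32$.

For any feasible $q$, the difference $q_*-q$ is convex on $[0,u_2]$, nonnegative at $u_1$ and nonpositive at $u_2$. It is thus nonnegative at $0$. Hence $32^{1/5}\kappa_2=5$. ∎

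**Lemma B.2.** *For every $\kappa>\kappa_k$ there are finitely many nodes $t_j>0$ and weights $a_j$ such that*
$$
\sum_j\frac{|a_j|}{\sqrt{t_j}}<\frac{2k\kappa}\beta,\qquad\Big|q(0)-\sum_ja_jq(t_j)\Big|\le\frac\kappa\beta\|q^{(k)}\|_\infty\quad\text{for all }q\in\mathcal W_k.
$$

*Proof.* For $U\subseteq(0,\infty)$, put
$$
p_U(q)=\frac1\beta\|q^{(k)}\|_\infty+\frac{2k}\beta\sup_{u\in U}\sqrt u\,|q(u)|.
$$
By (14) and the weighted AM–GM inequality, $q(0)\le\kappa_kp_{(0,\infty)}(q)$. Fix $\kappa'\in(\kappa_k,\kappa)$. We claim that $q(0)\le\kappa'p_U(q)$ holds on $\mathcal W_k$ for some finite $U$.

If not, take increasing finite sets $U_i$ with dense union, and functions $q_i$ with $q_i(0)=1$ and $p_{U_i}(q_i)<1/\kappa'$. Their $k$-th derivatives, and their values at $k$ fixed nodes, are uniformly bounded. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^{k-1}$. Its limit has $q(0)=1$ and $p_{(0,\infty)}(q)\le1/\kappa'$, a contradiction.

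By the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms is a sum of two functionals, each dominated by one of them. Apply this to $q\mapsto q(0)$ and the two terms of $\kappa'p_U$. The second functional has the form $\sum_ja_jq(t_j)$ with $t_j\in U$ and $\sum_j|a_j|/\sqrt{t_j}\le2k\kappa'/\beta$. ∎

### B.2 A General Upper Bound

**Proposition B.3.** *Consider the functions that satisfy (A2) and (A3), have $D^{2k}f$ $\rho$-Lipschitz in operator norm, and have $\Delta^kf$ $(2^kA)$-Lipschitz. The minimax regret over this class satisfies*
$$
\limsup_{T\to\infty}T^{2k/\beta}\,\mathfrak R(T)\le\frac{\kappa_k^2}{2\beta M}A^{2/\beta}(2kd)^{2k/\beta}.
$$

*Proof.* Fix $\kappa>\kappa_k$. In this proof, implicit constants may depend on $\kappa$ and the class parameters, including $d$, but not on $f$ or $T$.

*The estimator.* Take $a_j,t_j$ from Lemma B.2, discarding zero weights. Choose positive integers $m_j$ nearly proportional to $|a_j|/\sqrt{t_j}$, so that
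$$
\Big(\sum_jm_j\Big)\sum_j\frac{a_j^2}{m_jt_j}\le\Big(\frac{2k\kappa}\beta\Big)^2.
$$
Let $s^{2\beta}=2kd/(TA^2)$. One *round* at $x$ draws a single basis and a single $\chi_{d+2}$. Using these draws, it averages $m_j$ executions of GradientEst$(x,s\sqrt{t_j})$ for each $j$, and combines the averages with weights $a_j$. A round costs $2d\sum_jm_j$ queries.

For a unit vector $v$, let $q(t)=\mathbb E\,\partial_vf(x+\sqrt tZ)$. The heat equation gives $q^{(k)}(t)=2^{-k}\partial_v\mathbb E\,\Delta^kf(x+\sqrt tZ)$ for $t>0$, so $\|q^{(k)}\|_\infty\le A$. By (7) and Lemma B.2 applied to $q(s^2\,\cdot)$, the bias of a round is at most $\kappa As^{2k}/\beta$.

The weights reproduce the value at zero of every polynomial of degree below $k$. Hence the odd Taylor terms of $f$ of degrees $3,\dots,2k-1$ cancel in every round. The even terms cancel by symmetry. A noiseless round therefore has mean squared error $O(s^{4k})$, and noise adds at most $\sum_ja_j^2/(2m_jt_js^2)$. Averaging rounds that use $(1-o(1))T$ queries gives an estimate $\hat g$ with
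$$
\mathbb E\|\hat g-\nabla f(x)\|^2\le(1+o(1))\frac{\kappa^2}{\beta^2}\Big(A^2s^{4k}+\frac{4k^2d}{Ts^2}\Big)=(1+o(1))\frac{\kappa^2}\beta A^{2/\beta}\Big(\frac{2kd}T\Big)^{2k/\beta}.\tag{15}
$$

*First stage.* Let $n=\lceil T/\log T\rceil$. Fix a finite set $\mathcal S\subset\mathbb R^d$ on which interpolation by polynomials of degree at most $2k$ is uniquely solvable. Let $P$ interpolate the medians of $n$ samples at each point of $\mathcal S$, and let $W$ be the largest median error. Comparing both $f$ and $P$ with the Taylor polynomial of $f$ at $0$ gives $\sup_{\mathcal B_R}\|\nabla^2(f-P)\|\le C_1(1+W)$, where $C_1$ does not depend on $f$.

Run ProxSolve on $\mathcal B_R$ with this $P$, with $L=9C_1$, and with one round as the oracle. Here $b^2=O(T^{-2k/\beta})$ and $V=O(T^{1/\beta})$. As in Appendix A.1, $\mathbb E[W\mathbf 1\{W>8\}]=O(4^{-n})$. The two bounds of Proposition 4.3 give expected regret $O(T^{-2k/\beta}\log T)$.

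Carry out this procedure three times, select $x_{\rm B}$ as in Lemma 4.4, and put $\tau=T^{-k/\beta}\log^2T$. The expectation in that lemma is then $o(T^{-2k/\beta})$.

*Final stage.* Let $\ell=T^{-1/(2\beta)}$, which exceeds $\tau$ for large $T$. Let $Q$ interpolate the means of $n$ samples at each point of $x_{\rm B}+\ell\mathcal S$. Their largest error $W'$ has $\mathbb EW'^2=O(1/n)$. The same Taylor comparison, rescaled by $\ell$, gives
$$
\Lambda':=\sup_{\|x-x_{\rm B}\|\le\tau}\|\nabla^2(f-Q)(x)\|=O(\ell^{\beta-2}+W'/\ell^2).
$$
Thus $\tau^2\,\mathbb E\Lambda'^2=o(T^{-2k/\beta})$.

Spend the remaining $(1-o(1))T$ queries on $\hat g$ at $x_{\rm B}$. Output a minimizer of $Q(x)+\langle\hat g-\nabla Q(x_{\rm B}),x\rangle$ over $\|x-x_{\rm B}\|\le\tau$. On this ball, the model differs from $f$ by a $\Gamma$-Lipschitz function, with $\Gamma=\|\hat g-\nabla f(x_{\rm B})\|+\Lambda'\tau$. Inequality (5) does not require the model to be convex, so (6) holds with $\zeta=0$. Insert (15) and let $\kappa\downarrow\kappa_k$. ∎

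### B.3 Proof of Theorem 3.3

The given norm dominates the operator norm. Averaging $OXO^\top$ over the orthogonal group yields $(\operatorname{Tr}X/d)I$, so $|\operatorname{Tr}X|$ is at most $d/\iota$ times the norm of $X$. Proposition B.3 therefore applies with $k=1$ and $2A=\rho d/\iota$. Since $\kappa_1^2/6=c_*$, it gives the upper bound.

For the lower bound, apply Lemmas 5.2 and 5.3 with $N=\min\{3\iota,\iota+6\}$. The identity for $a^2/(6M)$ in (11) holds for any $N$, and both $a$ and $a/r$ tend to zero as $T\to\infty$. ∎

### B.4 Proof of Theorem 3.4

Let $\Pi=\mathbb EZ^{\otimes2k}$. By Wick's formula, $\Pi$ is the sum, over the $(2k-1)!!$ pairings of its indices, of products of $k$ identity matrices. With $Z'$ an independent copy of $Z$,
$$
\langle D^{2k}f,\Pi\rangle=(2k-1)!!\,\Delta^kf,\qquad\|\Pi\|_{\rm F}^2=\mathbb E\langle Z,Z'\rangle^{2k}=(1+o(1))(2k-1)!!\,d^k.
$$
Here and below, $o(1)$ refers to $d\to\infty$.

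*Upper bound.* By the Cauchy–Schwarz inequality, Proposition B.3 applies with
$$
A^2=\frac{\rho^2\|\Pi\|_{\rm F}^2}{4^k((2k-1)!!)^2}=(1+o(1))\frac{\rho^2d^k}{4^k(2k-1)!!}.
$$
Its bound then equals $(1+o(1))c_\beta\rho^{2/\beta}d^{3k/\beta}/M$.

*Lower bound.* The supremum in (2) is approached by smooth, compactly supported functions. To see this, first average small left translates $q(\cdot+v)$, $v>0$, against a smooth kernel. This preserves both constraints. Since $q$ and $q^{(k)}$ are bounded, so are the intermediate derivatives. Multiplying by a cutoff at a large scale $J$ therefore raises $\|q^{(k)}\|_\infty$ by $O(1/J)$, and dividing by $1+O(1/J)$ restores feasibility.

Fix such a $q$ with $q(0)>0$, and fix $\nu\ge1$. Define
$$
\varphi_\omega(x)=\frac{\sin(\nu\langle\omega,x\rangle)}\nu\cdot\frac{q(\|x\|^2)}{q(0)}.
$$
Conditions 1–3 of Lemma 5.2 hold with $B=1/q(0)$ and some finite $H$. The product and chain rules give
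$$
q(0)\,D^{2k}\varphi_\omega(x)=2^k\,\frac{\sin(\nu\langle\omega,x\rangle)}\nu\,q^{(k)}(\|x\|^2)\,\Pi+\mathcal E(x).
$$
The number of terms in $\mathcal E$ depends only on $k$. Each is an index permutation of $I^{\otimes i}\otimes\omega^{\otimes j}\otimes x^{\otimes l}$ with $i\le k-1$, multiplied by a constant, a derivative of the sine factor, and a derivative of $q$ at $\|x\|^2$. As $q$ has compact support, $\mathcal E$ is Lipschitz in Frobenius norm with constant at most $C(q,k,\nu)\,d^{(k-1)/2}$.

The scalar function $\nu^{-1}\sin(\nu\langle\omega,x\rangle)\,q^{(k)}(\|x\|^2)$ has Lipschitz constant at most $1+C_q/\nu$, where $C_q=2\sup_u\sqrt u\,|q^{(k+1)}(u)|$. Condition 4 thus holds with
$$
N=\frac{2^k\sqrt{(2k-1)!!}\;d^{k/2}}{q(0)}\Big(1+\frac{C_q}\nu+o(1)\Big).
$$
As $T\to\infty$, both $a$ and $a/r$ in Lemma 5.2 tend to zero. That lemma yields
$$
\liminf_{T\to\infty}T^{2k/\beta}\mathfrak R(T)\ge\frac1{2\beta M}\Big(\frac\rho N\Big)^{2/\beta}\big(2k(d-1)^2q(0)^2\big)^{2k/\beta}
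=c_\beta\,\frac{\rho^{2/\beta}d^{3k/\beta}}M\cdot\frac{q(0)^2}{\kappa_k^2}\cdot\frac{1+o(1)}{(1+C_q/\nu)^{2/\beta}}.
$$
Let $d\to\infty$, then $\nu\to\infty$, and finally $q(0)\to\kappa_k$. The values of $c_3$ and $c_5$ follow from Lemma B.1. ∎
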